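# Angle Margins of Conic State Estimation with Bad Line Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how bad data shrink the set of voltages that a conic state estimator can recover. Zhang, Madani and Lavaei showed that, given exact voltage magnitudes and active line flows, semidefinite programming (SDP) recovers every state of a lossless network whose line angles are below 90°. We ask how much of this range their penalized estimator can retain when $k$ flow meters, at unknown locations, report arbitrary values. The best range over all linear objectives and penalty weights is called the angle margin. It is positive exactly when the meter graph is $(2k+1)$-edge-connected. For one bad meter, we determine it on every such graph up to absolute constants: it is of order $1/\ell$, where $\ell$ is the length of the longest ring of areas linked by at most two meters each. For general $k$, edge connectivity $4k+1$ guarantees a margin independent of the number $N$ of buses, whereas at connectivity $4k$ the margin can be of order $1/N$. If lines are metered at both ends and the network has two edge-disjoint spanning trees, the entire 90° range survives one bad meter. The second-order cone relaxation retains no positive range in that setting.

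**Index Terms**—State estimation, bad data, semidefinite programming, edge connectivity, electrical flows.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal N$, $N$ | Set and number of buses |
| $\mathcal M$, $\mathcal G$ | Set of flow meters and the multigraph they form |
| $\mathbf v$, $\theta_e$, $z_e$ | State, line angle at meter $e$, and reading of $e$ |
| $\mathbf M_0$, $r_e$, $r_0$ | Objective matrix and penalty weights |
| $w_e$ | Design weight of meter $e$ |
| $\mathbf X$, $\mathbf H$ | Primal and dual matrices |
| $\delta_k$, $\ell_k$ | Angle margin and ring length |

## I. Introduction

A state estimator must work over the whole operating range of a grid, and it must keep working when some meters fail. For convex estimators, these two requirements compete. This paper quantifies the conflict in terms of the network topology.

### A. Conic State Estimation

Semidefinite relaxation replaces the rank-one matrix $\mathbf v\mathbf v^*$ by a positive semidefinite variable [2]. With a suitable linear objective, the relaxation is exact near a nominal state [3].

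The work [1] obtains a much larger recovery region from line measurements. Given all voltage magnitudes and the active flows on a connected spanning subgraph, both the SDP and the second-order cone programming (SOCP) relaxation are exact for line angles below 90° in a lossless network. The topology plays no further role.

To handle bad data, [1] adds a weighted least absolute value penalty. Its error bound grows with the size of the measurement errors, so it does not say when a gross error is rejected.

### B. Bad Data Rejection

Exact rejection of sparse errors by penalized conic programs is proved in [4] and [5], which are the closest earlier works. They give sufficient conditions involving the quality of a prior guess and the conditioning of the measurement model. The paper [6] certifies a two-stage estimator through numerically computed line vulnerability indices. The connection between cuts and undetectable errors is classical [9].

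For least squares, [7] gives recovery and certification guarantees in terms of the noise level and an observability margin. In rotation averaging, [8] proves tightness of an SDP on a cycle of length $n$ when the residual angles are at most $\pi/n$.

These results do not determine the range of states over which the best possible objective rejects bad data. To our knowledge, that question has not been posed.

### C. Contributions

We define the angle margin of the estimator of [1] and establish the following.

- The margin is positive whenever the bad data are identifiable at all (Theorem 1).
- A long ring of thinly linked areas forces a small margin for every objective matrix (Theorem 2).
- For one bad meter, such rings are the only obstruction, up to an absolute constant (Theorem 3). This is the main result.
- The least edge connectivity that guarantees a size-independent margin is exactly $4k+1$ (Theorem 4).
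- For lines metered at both ends, there is an explicit bound that reaches 90° (Theorem 5).

### D. Notations

We write $\mathsf j$ for the imaginary unit, $\bar x$ for the complex conjugate, and $(\cdot)^*$ for the conjugate transpose. Graphs may have parallel edges. A graph is $\lambda$-edge-connected if every cut has at least $\lambda$ edges.

Electrical flows, voltage drops and effective resistances refer to an auxiliary resistor network with conductances $w_e$, and not to the physical grid. We use the standard facts about such networks in [14, Chs. 2 and 4].

## II. Preliminaries

### A. System Modeling

Consider a lossless network whose voltage magnitudes are measured exactly. Each active flow meter is an oriented edge $e=(s,t)$ of a multigraph $\mathcal G=(\mathcal N,\mathcal M)$. A line metered at both ends gives two parallel edges.

After scaling by the known magnitudes and susceptances, we may assume that $|v_s|=1$ and that a correct meter reads
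$$z_e=\operatorname{Im}(v_s\bar v_t)=\sin\theta_e,\qquad \theta_e:=\measuredangle(v_s\bar v_t)\in(-\pi,\pi].$$
A *bad* meter reads an arbitrary real number.

### B. Penalized Relaxation and Angle Margin

In these units, the penalized SDP of [1] is
$$\min_{\mathbf X\succeq0}\ \operatorname{Tr}(\mathbf M_0\mathbf X)+\sum_{e=(s,t)}r_e\,|\operatorname{Im}X_{st}-z_e|+r_0\sum_s|X_{ss}-1|.\tag{1}$$
A *design* consists of a Hermitian matrix $\mathbf M_0$ and nonnegative penalty weights, all chosen before the flow readings are seen.

**Definition 1** (Angle margin). A design *tolerates $k$ bad meters up to $\delta$* if $\mathbf v\mathbf v^*$ is the unique solution of (1) whenever all $|\theta_e|\le\delta$ and at most $k$ meters are bad. The margin $\delta_k(\mathcal G)$ is the supremum of those $\delta\in(0,\pi/2)$ for which such a design exists. It is zero if there is none.

Theorem 1 of [1] corresponds to $\delta_0=\pi/2$ for every connected graph. From now on, $k\ge1$.

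**Definition 2** (Ring length). A *$k$-ring* is a partition of the buses into $q\ge3$ nonempty, cyclically ordered areas such that:

- every meter lies inside an area or joins two consecutive areas;
- at most $2k$ meters join any two consecutive areas.

The meters joining two consecutive areas form a *link*. Let $\ell_k(\mathcal G)$ be the largest possible $q$, or $2$ if no $k$-ring exists.

**Remark 1** (Identifiability). Suppose that a cut has at most $2k$ meters. Rotating one side slightly gives two states whose readings differ only on this cut. If half of the cut reports each state, no estimator can distinguish them, so $\delta_k=0$.

Conversely, consider two states with angles below 90° that differ by more than a common phase. Their readings differ on a whole cut, namely the boundary of a level set of their entrywise ratio. On a $(2k+1)$-edge-connected graph, exhaustive decoding therefore works up to 90°. Any smaller margin is a cost of using (1).

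**Remark 2** (SOCP relaxation). The SOCP version of (1) constrains only the $2\times2$ principal submatrices of the lines. Suppose that buses $s,t$ are joined by between $1$ and $2k$ meters. Once the diagonal is fixed, $X_{st}$ is optimized separately over the unit disk.

Let at most $k$ of these meters read $0$ and the remaining ones, also at most $k$, read $\sin\delta$. Tolerance would require both $1$ and $e^{\mathsf j\delta}$ to be the unique minimizer of the same function. Hence the SOCP has margin zero, in particular when each pair of buses carries at most two meters.

## III. Exact Rejection of Bad Data

All our lower bounds use designs of the form
$$\operatorname{Tr}(\mathbf M_0\mathbf X)=-\sum_{e=(s,t)} w_e\operatorname{Re}X_{st},\qquad r_e=\tau w_e,\qquad r_0>\sum_e(w_e+r_e),\tag{2}$$
with $w_e,\tau>0$. These objectives belong to the class proposed in [1].

Given flow multipliers $\mu_e$, put
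$$a_e=w_e\cos\theta_e-\mu_e\sin\theta_e,\qquad f_e=w_e\sin\theta_e+\mu_e\cos\theta_e,\tag{3}$$
and $\gamma_s=\frac12\sum_{e\ni s}a_e$. Define the dual matrix by
$$\operatorname{Tr}(\mathbf H\mathbf X)=\operatorname{Tr}(\mathbf M_0\mathbf X)+\sum_e\mu_e\operatorname{Im}X_{st}+\sum_s\gamma_sX_{ss}.$$
Substituting $x_s=v_su_s$ and $\Delta_e=u_s-u_t$ gives
$$\mathbf x^*\mathbf H\mathbf x=\sum_{e=(s,t)}\Big[\tfrac12a_e|\Delta_e|^2+f_e\operatorname{Im}(u_s\bar u_t)\Big].\tag{4}$$

The certificate of [1] is the case $f=0$. A bad meter forces $\mu_e=\pm r_e$, which rules out this choice in general. We instead complete $f$ to a circulation through the other meters.

**Definition 3** (Detours). Let $\mathcal S\subseteq\mathcal M$. A *detour* for $e=(s,t)\in\mathcal S$ is a flow of value $w_e$ from $t$ to $s$, written as a sum of electrical flows from $t$ to $s$ in subnetworks of $\mathcal G-\mathcal S$. Its *drop* is the sum of their voltage drops.

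The set $\mathcal S$ is *$(\kappa,V)$-routable* if $\mathcal G-\mathcal S$ is connected and its members have detours such that:

- their drops sum to at most $V$;
- their absolute flows on each $g\notin\mathcal S$ sum to at most $\kappa w_g$.

**Lemma 1.** *Suppose that all $|\theta_e|<\pi/2$ and that $\mathcal S$ is $(\kappa,V)$-routable. Let multipliers be prescribed on $\mathcal S$ with $|f_e|\le\beta w_e$, where $\beta V<1$. The other multipliers can be chosen so that $|f_g|\le\beta\kappa w_g$ for $g\notin\mathcal S$ and*
$$2\,\mathbf x^*\mathbf H\mathbf x\ \ge\ (1-\beta V)\sum_{g\notin\mathcal S}w_g|\Delta_g|^2+\sum_{e\in\mathcal S}a_e|\Delta_e|^2.\tag{5}$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *Suppose that every set of at most $k$ meters is $(\kappa,V)$-routable with $\kappa<1$. If $\delta\in(0,\pi/2)$ satisfies*
$$\sin\delta<\frac{1-\kappa}{2V},\qquad \tan^2\delta\le\frac{1-\kappa}{1+\kappa},\tag{6}$$
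*then the design (2) with $\tau=\frac{1+\kappa}{1-\kappa}\tan\delta$ tolerates $k$ bad meters up to $\delta$.*

*Proof.* See Appendix B. ∎

**Theorem 1.** *The margin $\delta_k(\mathcal G)$ is positive if and only if $\mathcal G$ is $(2k+1)$-edge-connected. In that case,*
$$\sin\delta_k(\mathcal G)\ge\frac1{2k(k+1)(N-1)}.$$

*Proof.* Necessity is Remark 1. For sufficiency, take $w=1$. If $|\mathcal S|\le k$, then $\mathcal G-\mathcal S$ is $(k+1)$-edge-connected. Split each detour equally among $k+1$ edge-disjoint paths, each regarded as a subnetwork. This gives $\kappa=k/(k+1)$ and $V=k(N-1)$. The second condition in (6) becomes $\sin^2\delta\le1/(2k+2)$ and follows from the first. ∎

## IV. Angle Margin and Network Topology

### A. The Ring Obstruction

The next bound holds for every design, including dense complex matrices $\mathbf M_0$. Call a state *winding-free* if its oriented line angles sum to zero, as real numbers, around every cycle.

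**Theorem 2.** *Every meter graph satisfies*
$$\delta_k(\mathcal G)\le\frac{2\pi}{\ell_k(\mathcal G)}.$$
*If only winding-free states have to be recovered, the margin is still at most $38/\ell_k(\mathcal G)$ once $\ell_k(\mathcal G)$ exceeds an absolute constant.*

*Proof.* See Appendix C. ∎

### B. One Bad Meter

For $k=1$, a suitable choice of weights removes every other obstruction.

**Lemma 3.** *Let $\mathcal G$ be 3-edge-connected with $\ell_1(\mathcal G)\le\ell$. There are positive weights $w$ such that, for every meter $e$, the effective conductance between its ends exceeds:*

*(a) $w_e/20$ in the subnetwork of meters $g\ne e$ with $w_g\ge w_e$;*

*(b) $w_e/(1000\ell)$ in $\mathcal G-\{e,g\}$, for every $g\neq e$.*

*Proof.* See Appendices D and E. ∎

Property (a) provides a detour of bounded drop that may load some meters to capacity. Property (b) relieves those meters.

**Theorem 3.** *There is an absolute constant $c>0$ such that every 3-edge-connected meter graph satisfies*
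$$\frac{c}{\ell_1(\mathcal G)}\le\delta_1(\mathcal G)\le\frac{2\pi}{\ell_1(\mathcal G)}.$$

*Proof.* See Appendix F. ∎

Thus the order of the margin does not depend separately on the size, degrees or girth of the network. The proof gives $c=7\times10^{-8}$, with no attempt at optimization, and obtains the weights from a fixed-point theorem. The next two results have moderate constants.

### C. Margins Independent of Network Size

**Theorem 4.** *If $\mathcal G$ is $\lambda$-edge-connected with $\lambda\ge4k+1$, then*
$$\sin\delta_k(\mathcal G)\ge\min\Big\{\frac{\lambda}{4k}-1,\ \frac12\Big\},\qquad \cos\delta_k(\mathcal G)\le\frac{10k}{\lambda-2k}.$$
*In contrast, there are arbitrarily large simple $4k$-edge-connected graphs with $\delta_k\le2\pi(4k+1)/N$.*

*Proof.* See Appendix G. ∎

For fixed $k$, the worst margin is therefore of order $1/N$ among $\lambda$-edge-connected graphs with $2k+1\le\lambda\le4k$. It is bounded away from zero at $\lambda=4k+1$ and tends to 90° as $\lambda/k\to\infty$.

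### D. Meters at Both Ends

Several experiments in [1] measure every line at both ends. Let $\mathcal G_0$ be the graph of lines, so that $\mathcal G$ is $\mathcal G_0$ with every edge doubled. The *strength* $\sigma(\mathcal G_0)$ is the minimum, over partitions of the buses into $p\ge2$ parts, of the number of crossing lines divided by $p-1$.

**Theorem 5.** *If $\mathcal G_0$ is connected and has no bridge, then*
$$\sin\delta_1(\mathcal G)\ge\min\{1,\ \sigma(\mathcal G_0)-1\}\ge\frac1{3\ell_1(\mathcal G)}.$$
*In particular, $\delta_1(\mathcal G)=90^\circ$ if $\mathcal G_0$ has two edge-disjoint spanning trees.*

*Proof.* See Appendix H. ∎

**Remark 3** (Losses). For a line of admittance $y_{st}$, define $\theta_e=\measuredangle v_s-\measuredangle v_t-\measuredangle y_{st}-90^\circ$. This is the angle measured from the center of the admissible half-plane of [1]. The lower bounds of Theorems 1, 3 and 4 hold for lossy lines with this definition. Indeed, $X_{st}$ is only multiplied by a fixed phase in each meter's terms, and the additional diagonal term is absorbed into $\gamma_s$ after increasing $r_0$. The other claims concern lossless lines.

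## V. Examples

Table I evaluates the theorems for one bad meter. It uses the inequality $\sigma\ge\lambda/2$ for $\lambda$-edge-connected graphs.

**Table I.** Proven margins of the penalized SDP.

| Network | Meters per line | Margin $\delta_1$ |
|---|---|---|
| Cycle of $N$ buses | 2 | Between $1/(N-1)$ and $2\pi/N$ |
| Any 3-edge-connected network | 2 | At least $30^\circ$ |
| Any 4-edge-connected network | 2 | $90^\circ$ |
| Worst 4-edge-connected network | 1 | Of order $1/N$ |
| Any 5-edge-connected network | 1 | At least $14.4^\circ$ |
| Any 6-edge-connected network | 1 | At least $30^\circ$ |

## VI. Conclusions

With exact data, the SDP and SOCP relaxations of [1] share a 90° recovery range on every connected network. One bad meter separates the two relaxations and makes the topology decisive. The SDP margin is then inversely proportional to the ring length, up to constants. For $k$ bad meters, identifiability requires edge connectivity $2k+1$, while guaranteeing a size-independent margin requires $4k+1$.

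We have not determined the order of $\delta_k$ on each individual graph for $k\ge2$, nor given an efficient algorithm for the weights of Lemma 3.

## Appendix

### A. Proof of Lemma 1

Bounding a skew form cycle by cycle is a standard way to verify the sector condition for nonreversible Markov chains; see [10]. We use a weighted version.

Consider a path with vertex values $u_0,\dots,u_n$, closed into a loop by one further edge. The sum $\mathcal A$ of $\operatorname{Im}(u_s\bar u_t)$ around the loop is unchanged when a constant is added to $u$. Take $u_0=0$ and put $\Delta_i=u_i-u_{i-1}$. For positive numbers $y_i$ with sum $U$, the Cauchy–Schwarz inequality gives
$$|\mathcal A|\le\sum_{i<j}|\Delta_i||\Delta_j|\le\frac12\sum_i\Big(\frac U{y_i}-1\Big)|\Delta_i|^2.\tag{7}$$

An electrical flow $\phi$ with drop $U$ is acyclic, so it decomposes into paths. Along each path, the numbers $y_g=|\phi_g|/w_g$ sum to $U$. Multiply (7) by the path flows and add. The flow $\phi$, closed through its meter in $\mathcal S$, then contributes to the skew part of (4) at most
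$$\tfrac12\sum_{g\notin\mathcal S}(Uw_g-|\phi_g|)\,|\Delta_g|^2\tag{8}$$
in absolute value.

Scale the detour of each $e\in\mathcal S$ by $f_e/w_e$, and let $f$ be their sum outside $\mathcal S$. This determines the remaining multipliers through (3), and $|f_g|\le\beta\kappa w_g$.

Let $F_g$ be the sum of the absolute flows on $g$ of all the scaled electrical constituents. Their drops sum to at most $\beta V$, so $|f_g|\le F_g\le\beta Vw_g<w_g$. Hence
$$a_g=\frac{w_g-f_g\sin\theta_g}{\cos\theta_g}\ge w_g-F_g.$$
By (8), the skew part of (4) is at least $-\frac12\sum_{g\notin\mathcal S}(\beta Vw_g-F_g)|\Delta_g|^2$. Adding the two parts proves (5). ∎

### B. Proof of Lemma 2

We use the usual optimality test (compare [4], [5]). Suppose that:

1. $|\mu_e|\le r_e$ for all $e$;
2. $\mu_e=r_e\operatorname{sign}(\sin\theta_e-z_e)$ whenever $z_e\ne\sin\theta_e$;
3. $\mathbf H\succeq0$, with null space spanned by $\mathbf v$.

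By the subgradient inequality, the objective of (1) at $\mathbf X$ exceeds its value at $\mathbf v\mathbf v^*$ by at least
$$\operatorname{Tr}(\mathbf H\mathbf X)+\sum_s(r_0-|\gamma_s|)\,|X_{ss}-1|.$$
Since $r_0>|\gamma_s|$, this is positive unless $\mathbf X=\mathbf v\mathbf v^*$. By (3), condition 1 holds at $g$ if
$$|f_g|\le(\tau\cos\delta-\sin\delta)\,w_g.\tag{9}$$

Let $\mathcal S$ be the set of incorrect readings, and prescribe its multipliers by condition 2. The second inequality in (6) says that $\tau\tan\delta\le1$. Consequently $a_e\ge0$ on $\mathcal S$, and $\sin\theta+\tau\cos\theta$ is nondecreasing on $[0,\delta]$. We may therefore take
$$\beta=\sin\delta+\tau\cos\delta=\frac{2\sin\delta}{1-\kappa}.$$

Now $\beta V<1$ and $\beta\kappa=\tau\cos\delta-\sin\delta$, so Lemma 1 gives (9). It also gives condition 3, because $\mathcal G-\mathcal S$ is connected and (4) vanishes for constant $u$. ∎

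### C. Proof of Theorem 2

Suppose that a design tolerates $k$ bad meters up to $\delta$. Take a $k$-ring with areas indexed by $\mathbb Z_q$. Let $\mathbf P$ be the bus-to-area incidence matrix, and put $\mathbf M=\mathbf P^\top\mathbf M_0\mathbf P$. Let $\mathcal E$ be the set of $q\times q$ positive semidefinite matrices with unit diagonal.

*Step 1: A necessary condition.* Let $\mathbf u\in\mathbb C^q$ have unit-modulus entries with $u_{j+1}\bar u_j=e^{\mathsf j\theta_j}$ and $|\theta_j|\le\delta$. Let $\mathbf Z\in\mathcal E\setminus\{\mathbf u\mathbf u^*\}$ satisfy $\operatorname{Im}Z_{j+1,j}=\sin\theta_j$ on all links except possibly link $i$. Then
$$\operatorname{Tr}(\mathbf M\mathbf Z)>\mathbf u^*\mathbf M\mathbf u.\tag{10}$$
To see this, take the true state $\mathbf P\mathbf u$. Make the $k$ meters of link $i$ with the largest weights, or all of them if there are fewer, agree with $\mathbf P\mathbf Z\mathbf P^\top$. The penalty at this matrix is no larger than at the truth. Unique optimality of the truth forces (10).

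Property (10), taken over all admissible $\mathbf u,i,\mathbf Z$, is preserved by cyclic shifts, conjugation and averaging of $\mathbf M$. It is also preserved by adding a multiple of the identity. We may thus assume that $\mathbf M$ is real, symmetric and circulant. Its eigenvectors are $\boldsymbol\varphi_p=(e^{2\pi\mathsf jpj/q})_j$, with eigenvalues $m_p=m_{-p}$, and we may take $m_0=0$. Applying (10) to $\mathbf u=\mathbf 1$ and $\mathbf Z=\operatorname{Re}(\boldsymbol\varphi_p\boldsymbol\varphi_p^*)$ gives $m_p>0$ for $p\ne0$.

*Step 2: Its first-order form.* Put $E=\mathbf u^*\mathbf M\mathbf u$. For phase variations, which satisfy $\sum_jd\theta_j=0$, write $dE=\sum_jG_j\,d\theta_j$. The $G_j$ are determined up to a common constant.

For $\mathbf Y\in\mathcal E$, consider
$$\mathbf Z_\epsilon=\mathbf D_\epsilon\big[(1-\epsilon)\mathbf u\mathbf u^*+\epsilon\mathbf Y\big]\mathbf D_\epsilon^*,$$
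where $\mathbf D_\epsilon$ is diagonal and unitary, with $\mathbf D_0=\mathbf I$. Since $\cos\theta_j>0$, the implicit function theorem lets us choose its phase increments to keep the readings on all links $j\ne i$ fixed. Their derivatives at zero are $(\sin\theta_j-\operatorname{Im}Y_{j+1,j})/\cos\theta_j$. Differentiating at $\epsilon=0^+$ and using (10) gives
$$\operatorname{Tr}(\mathbf M\mathbf Y)-E+\sum_j(G_j-G_i)\frac{\sin\theta_j-\operatorname{Im}Y_{j+1,j}}{\cos\theta_j}\ge0.\tag{11}$$

*Step 3: The first bound.* If $\delta\ge2\pi/q$, we may take $\mathbf u=\boldsymbol\varphi_1$, the twisted state familiar from oscillator rings [11]. It is an eigenvector, so all $G_j$ are equal. With $\mathbf Y=\mathbf 1\mathbf 1^\top$, inequality (11) reads $-qm_1\ge0$, a contradiction.

*Step 4: Winding-free states.* Steps 1 and 2 remain valid within this class. Merge consecutive areas so that $q=16n$, where $n=\lfloor\ell_k/16\rfloor$. Suppose that $\delta\ge t_*:=3\pi/(4n)$.

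For $0\le t\le t_*$, let $\mathbf u(t)$ have increments $t,0,-t,0$ on consecutive blocks of $n,7n,n,7n$ links. Write $E=E(t)$, and put
$$s_1=\sin(2\pi/q),\qquad m=\min_{p\ne0,\,q/2}m_p>0.$$
For these $p$ we have $|\sin(2\pi p/q)|\ge s_1$. Mixing $\boldsymbol\varphi_{\pm p}\boldsymbol\varphi_{\pm p}^*$ for a minimizing $p$ with $\mathbf 1\mathbf 1^\top$ therefore gives matrices $\mathbf Y$ with $\operatorname{Im}Y_{j+1,j}=\pm s_1$ and $\operatorname{Tr}(\mathbf M\mathbf Y)\le qm$.

Normalize $\sum_jG_j/\cos\theta_j=0$. Since $\sum_j\tan\theta_j=0$ and $|E'|\le2n\max_i|G_i|$, inequality (11) yields
$$qm-E+E'\tan t\ \ge\ qs_1\max_i|G_i|\ \ge\ 8s_1|E'|.$$
Put $b=8s_1-\tan t_*+t_*$, so that $nb\to\pi$. For large $n$ we obtain $qm-E\ge(b-t)E'$ on $[0,t_*]$. Thus $(qm-E)/(b-t)$ is nondecreasing. As $E(0)=0$,
$$E(t_*)\le qm\,t_*/b=(3/4+o(1))\,qm.$$

On the other hand, at $t=t_*$,
$$\Big|\sum_ju_j\Big|\le q\Big(\tfrac78\cos\tfrac{3\pi}8+\tfrac18\Big)<0.46\,q,\qquad \Big|\sum_j(-1)^ju_j\Big|\le2nt_*<5.$$
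Parseval's identity gives $E(t_*)\ge m(q-0.46^2q-25/q)>0.78\,qm$ for large $q$. This is a contradiction. Finally, $t_*\le38/\ell_k$ for large $\ell_k$, because $12\pi<38$. ∎

### D. A Lattice Inequality

For a connected weighted multigraph, equip edge vectors with the norm $(\sum_ew_ey_e^2)^{1/2}$. Let $\mathcal Q$ be the quotient by the gradients $(h_s-h_t)_{e=(s,t)}$, with the quotient norm. The integer vectors project onto a lattice, dual to the lattice of integer flows [15].

**Lemma 4.** *Let $\mathbf n_1,\dots,\mathbf n_p$ be integer edge vectors that are independent in $\mathcal Q$, and let $0<\alpha_1\le\dots\le\alpha_p$. Suppose that the squared distance in $\mathcal Q$ from $\mathbf n_j$ to the span of its predecessors is at most $\alpha_j$. Then*
$$\sum_j\frac1{\alpha_j}\le3\sum_e\frac1{w_e}.$$

*Proof.* We delete edges one at a time until a spanning tree remains. The procedure is an electrical analogue of the construction of cycle bases in [16].

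In the current graph, remove the bridges temporarily and take a component $\mathcal K$ of cycle rank $d'\ge1$. For $e\in\mathcal K$, let $B(e)$ be $1/w_e$ plus the effective resistance between its ends without $e$. Equivalently, $B(e)$ is the least energy of a circulation with unit flow on $e$. If $R_e$ is the effective resistance with $e$ present, Foster's identity gives
$$\sum_{e\in\mathcal K}\frac1{w_eB(e)}=\sum_{e\in\mathcal K}(1-w_eR_e)=d'.$$

The graph $\mathcal K$ is a cycle or a subdivision of a multigraph of minimum degree at least three. Its edges therefore split into at most $3d'$ chains of edges in series, and $B$ is constant on each chain. Hence some chain has total resistance at least $B/3$. Delete one of its edges. The others become bridges and never belong to a later chain. The deleted edges $g_1,\dots,g_d$, with values $B_1,\dots,B_d$ at the time of deletion, thus satisfy
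$$\sum_iB_i\le3\sum_e1/w_e.\tag{12}$$

The unit vectors of $g_1,\dots,g_d$ form a lattice basis, since subtracting an integer gradient makes any integer vector vanish on the tree. Taking the quotient by the first $i-1$ of them amounts to deleting those edges. By the series law, the squared Gram–Schmidt lengths of this basis are $1/B_i$.

Use unimodular operations to transform $\mathbf n_1,\dots,\mathbf n_j$ into vectors whose last nonzero coordinates in this basis occur at distinct positions $i_1<\dots<i_j$. These coordinates are nonzero integers, so the Gram determinant is at least $1/(B_{i_1}\cdots B_{i_j})$. It is also at most $\alpha_1\cdots\alpha_j$.

Thus, for each $j$, the product of the $j$ largest numbers $1/\alpha_i$ is at most the product of the $j$ largest $B_i$. Domination of all such partial products implies domination of the partial sums [17, Sec. 5.A]. Now apply (12). ∎

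### E. Proof of Lemma 3

Call $e$ *protected* if the conductances in (a) and (b) are at least $w_e/18$ and $w_e/(950\ell)$, respectively. Steps 1–3 show that every positive weight vector has a protected meter. Step 4 deduces the lemma. Put $\Omega=\sum_e1/w_e$.

*Step 1: Many meters satisfy the first requirement.* Order the meters $e_1,e_2,\dots$ by nondecreasing weight. Let $\mathcal B$ contain those $e_i$ whose ends are connected by later meters. Its complement is a spanning tree $\mathcal T$, and the fundamental cycle of $e_i\in\mathcal B$ uses only later tree edges.

If deleting the first $i$ meters leaves $p$ components, then $i-p+1$ of those meters belong to $\mathcal B$. Edge connectivity gives $p=1$ or $3p\le2i$, so this number is at least $i/3$. Summation by parts yields
$$\sum_{e\in\mathcal B}1/w_e\ge\Omega/3.\tag{13}$$

Let $\mathcal B_1\subseteq\mathcal B$ consist of those $e_i$ for which the conductance through later meters is below $w_{e_i}/18$. Apply Lemma 4 in the graph $\mathcal T\cup\mathcal B_1$ to the unit vectors of $\mathcal B_1$, in order. Once the earlier members of $\mathcal B_1$ are deleted, the tree edges earlier than $e_i$ are bridges and carry no current between its ends. The squared distance in Lemma 4 is therefore at most $w_{e_i}/18$. It follows that
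$$\sum_{e\in\mathcal B_1}1/w_e\le\Omega/6.\tag{14}$$
Every member of $\mathcal B\setminus\mathcal B_1$ satisfies the first requirement.

*Step 2: Failures of the second requirement give short lattice vectors.* Let $\mathcal F$ be the set of meters failing it. For $e=(s,t)\in\mathcal F$, choose $g$ such that the conductance $C$ in $\mathcal G-\{e,g\}$ is below $w_e/(950\ell)$. Let $h:\mathcal N\to[0,1]$ be the potential with $h_s=1$, $h_t=0$ and energy $C$ in that graph.

The values of $h$ at the ends of $g$ divide $[0,1]$ into at most three intervals. Clamp $h$ to each interval. The energies of the clamped functions sum to at most $C$, and the squared interval lengths sum to at least $1/3$. One clamped function, rescaled to $[0,1]$, therefore has energy at most $3C$.

This function takes only the values $0$ and $1$ at the ends of $e$ and $g$. Restricting its gradient to $\{e,g\}$ gives an integer vector $\mathbf n^e$ with entry $1$ at $e$ and
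$$\|\mathbf n^e\|_{\mathcal Q}^2\le\frac{3w_e}{950\ell}.\tag{15}$$

*Step 3: Many of these vectors are independent.* We claim that if the vectors of a nonempty subset $\mathcal F'\subseteq\mathcal F$ span dimension $d$ in $\mathcal Q$, then
$$|\mathcal F'|\le17\ell d.\tag{16}$$

Choose a basis among them, and let $\mathcal D$ be the union of its supports. Then $|\mathcal D|\le2d$. For $e\in\mathcal F'\setminus\mathcal D$, the vector $\mathbf n^e$ agrees with a gradient on $\mathcal G-\mathcal D$. A level set of the corresponding potential shows that $e$ lies in a cut of $\mathcal G-\mathcal D$ with at most two edges. In particular, $d\ge1$.

Take a Gomory–Hu tree of $\mathcal G-\mathcal D$ [13, Ch. 15]. This is a tree on the buses whose fundamental cuts include a minimum cut for every pair of buses. Contract its edges of cut value at least three. The nodes of the resulting tree partition the buses, each tree edge represents a cut with at most two meters, and these cuts cover $\mathcal F'\setminus\mathcal D$.

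Mark the at most $4d$ nodes containing an end of a meter of $\mathcal D$. Every leaf is marked, because $\mathcal G$ is 3-edge-connected. There are consequently fewer than $4d$ nodes of degree at least three. The tree thus splits into fewer than $8d$ paths whose inner nodes are unmarked and have degree two.

Consider such a path with $q\ge3$ edges, representing nested cuts with edge sets $\mathcal C_1,\dots,\mathcal C_q$. The boundary in $\mathcal G$ of the node between $\mathcal C_i$ and $\mathcal C_{i+1}$ is their symmetric difference. It has at least three edges, so these two sets are disjoint. A meter crossing two of the cuts crosses all intermediate ones, so all the $\mathcal C_i$ are pairwise disjoint.

The $q-1$ inner nodes, together with all remaining buses as one area, now form a 1-ring with links $\mathcal C_i$. The meters of $\mathcal D$ lie inside that last area. Hence $q\le\ell$, which also holds for $q\le2$. We conclude that $|\mathcal F'|\le2d+2\cdot8d\ell\le17\ell d$, proving (16).

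Select an independent subfamily of the $\mathbf n^e$ greedily, in order of nondecreasing weight. By (16), it contains at least a fraction $1/(17\ell)$ of each initial segment of $\mathcal F$. Summation by parts, (15) and Lemma 4 give
$$\sum_{e\in\mathcal F}\frac1{w_e}\le17\ell\sum_{e\text{ selected}}\frac1{w_e}\le17\ell\cdot\frac{9\Omega}{950\ell}<\frac\Omega6.$$
Together with (13) and (14), this shows that $\mathcal B\setminus(\mathcal B_1\cup\mathcal F)$ is nonempty. Its members are protected.

*Step 4: From one meter to all meters.* Normalize nonnegative weights to the unit simplex, and let $K_e$ be the set on which $e$ is protected. It contains the face $w_e=0$. It is closed: conductance is continuous in the weights, and the first requirement is a finite union of closed conditions, one for each choice of subnetwork.

Put $d_e(w)=\operatorname{dist}(w,K_e)$. For $\eta>0$, Brouwer's theorem gives a positive $w$ in the simplex satisfying
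$$Zw_e=\frac{w_e}{1+d_e(w)}+\eta\qquad\text{for all }e,$$
where $Z$ is the normalizing factor. Some meter is protected, so $Z>1$. Hence $w_ed_e(w)/(1+d_e(w))\le\eta$ for every $e$. Letting $\eta\to0$ along a convergent subsequence gives $\bar w\ne0$ for which every meter of positive weight is protected.

Take a component $\mathcal K$ of the support of $\bar w$ that contains an edge. By the second requirement, it is 3-edge-connected. Contract its buses to one vertex and discard loops. The resulting graph $\mathcal G'$ is a single vertex or is 3-edge-connected with $\ell_1(\mathcal G')\le\ell$. By induction on the number of buses, it has weights $w'$ satisfying (a) and (b).

Assign weights $t\bar w$ to $\mathcal K$, weight $1$ to the other meters with both ends in $\mathcal K$, and $w'$ elsewhere. As $t\to\infty$:

- The meters of $\mathcal K$ remain protected, and so satisfy (a) and (b).
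- For the other meters inside $\mathcal K$, the conductances in (a) and (b) tend to infinity.
- For the remaining meters, these conductances converge to the corresponding ones in $\mathcal G'$. Here we use that $\mathcal K$ stays connected after deleting $g$. If $g$ lies inside $\mathcal K$, the limit in (b) is the conductance in $\mathcal G'-e$, which also exceeds the required bound.

The inequalities in $\mathcal G'$ are strict, so (a) and (b) hold everywhere for large $t$. ∎

### F. Proof of Theorem 3

The upper bound is Theorem 2. Take the weights of Lemma 3 with $\ell=\ell_1(\mathcal G)$, and fix a meter $e$.

Let $\phi^0$ be the electrical flow of value $w_e$ in the subnetwork of (a). Its drop is below $20$, so its energy is below $20w_e$. Put
$$\mathcal Z=\{g:|\phi^0_g|>w_g/2\}.$$
Each member of $\mathcal Z$ has $w_g\ge w_e$ and contributes more than $w_e/4$ to the energy. Thus $|\mathcal Z|<80$.

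For $g\in\mathcal Z$, let $\phi^g$ be the electrical flow of value $w_e$ in $\mathcal G-\{e,g\}$. Its drop is below $1000\ell$. Define the detour
$$\phi=(1-\epsilon|\mathcal Z|)\,\phi^0+\epsilon\sum_{g\in\mathcal Z}\phi^g,\qquad \epsilon=\frac1{320000\,\ell}.$$
The second term has drop at most $1/4$, so the total drop is below $21$.

For $g\in\mathcal Z$, one constituent of coefficient $\epsilon$ avoids $g$. No acyclic flow carries more than its value on an edge, so $|\phi_g|\le(1-\epsilon)w_e\le(1-\epsilon)w_g$. For any other $g\neq e$, we have $|\phi_g|\le w_g/2+w_g/4$.

Every single meter is therefore $(1-\epsilon,21)$-routable. Both conditions in (6) hold when $\sin\delta<\epsilon/42$, and $\epsilon/42>7\times10^{-8}/\ell$. ∎

### G. Proof of Theorem 4

We use a known fact. *For a connected graph of strength $\sigma$ and any $0<\sigma'<\sigma$, there are positive conductances with*
$$w_eR_e\le1/\sigma'\quad\text{for all }e,\tag{17}$$
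*where $R_e$ is the effective resistance across $e$.*

Indeed, the Nash-Williams–Tutte theorem [13, Ch. 51] gives a distribution on spanning trees with marginals at most $1/\sigma$. An arbitrarily small perturbation makes them all positive. By [12], for any such marginals and any $\epsilon>0$, some distribution proportional to $\prod_{e\in\mathcal T}w_e$ has marginals at most $1+\epsilon$ times as large. Its marginals equal $w_eR_e$ by Kirchhoff's theorem.

Choose $2k<\sigma'<\lambda/2$ and weights as in (17). Let $|\mathcal S|\le k$, and let $\mathbf L$ denote the weighted Laplacian. Inequality (17) implies $\mathbf L_{\mathcal S}\preceq(k/\sigma')\mathbf L_{\mathcal G}$. Consequently,
$$\mathbf L_{\mathcal G-\mathcal S}\succeq(1-k/\sigma')\,\mathbf L_{\mathcal G},\qquad \mathbf L_{\mathcal S}\preceq\kappa\,\mathbf L_{\mathcal G-\mathcal S},\qquad \kappa:=\frac k{\sigma'-k}<1.\tag{18}$$
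The electrical detour of each $e\in\mathcal S$ in $\mathcal G-\mathcal S$ has drop at most $1/(\sigma'-k)$. Hence $\mathcal S$ is $(\kappa,\kappa)$-routable.

With $y=\sigma'/(2k)$, the conditions (6) become $\sin\delta<y-1$ and $\tan^2\delta\le1-1/y$. Both follow from $\sin\delta<\min\{y-1,1/2\}$. Letting $\sigma'\to\lambda/2$ proves the first bound.

For the second bound, suppose that $\cos\delta\ge5\kappa$, and take $\tau=1/(3\kappa)$. On incorrect meters, $|f_e|\le(1+\tau)w_e$ and $a_e\ge-\tau w_e$. With $\beta=1+\tau$,
$$\beta\kappa\le\tfrac8{15}<\tfrac23\le\tau\cos\delta-\sin\delta,$$
so Lemma 1 gives (9). By (5) and (18),
$$2\,\mathbf x^*\mathbf H\mathbf x\ge\big(1-\tfrac8{15}-\tfrac13\big)\sum_{g\notin\mathcal S}w_g|\Delta_g|^2.$$
The test of Appendix B applies. Again let $\sigma'\to\lambda/2$.

For the last claim, arrange $q$ cliques of size $4k+1$ in a cycle, and join consecutive cliques by a matching of size $2k$. Every cut splits a clique or contains at least two links, so the graph is $4k$-edge-connected. It has $\ell_k\ge q=N/(4k+1)$, and Theorem 2 applies. ∎

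### H. Proof of Theorem 5

Let $1<\sigma'<\sigma(\mathcal G_0)$, and let $\delta<\pi/2$ satisfy $\sin\delta<\sigma'-1$. Choose line weights as in (17), and give each meter half the weight of its line. Orient the two meters of each line alike, and take $\tau=2/\cos\delta$.

Let $\mathcal S$ consist of both meters on the line of the bad reading, or on any line if there is none. By (17) and the parallel law, their electrical detours have total drop at most $V=1/(\sigma'-1)$. Thus $\mathcal S$ is $(V,V)$-routable.

Apply Lemma 1 with zero multipliers on $\mathcal S$ and $\beta=\sin\delta$. Since $a_e>0$ on $\mathcal S$, condition 3 of Appendix B holds. Outside $\mathcal S$ we have $|f_g|<w_g$, so $|\mu_g|\le2w_g/\cos\delta=r_g$.

Now replace the two zero multipliers by $r_e$ and $-r_e$, giving the bad meter its required sign. This leaves $\mathbf H$ unchanged, so the optimality test is satisfied. Letting $\sigma'\to\sigma(\mathcal G_0)$ proves the first inequality.

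For the second, contract the parts of any partition of $\mathcal G_0$ into $p\ge2$ parts. The quotient is connected and bridgeless, with $L$ lines and cycle rank $d=L-p+1\ge1$. As in Appendix D, its lines split into at most $3d$ chains. A chain of $q\ge3$ lines gives a 1-ring of $q$ areas in $\mathcal G$. Therefore $L\le3d\,\ell_1(\mathcal G)$, and
$$\frac L{p-1}-1=\frac d{p-1}\ge\frac dL\ge\frac1{3\ell_1(\mathcal G)}.\qquad∎$$
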